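# The Optimal Cost of Learning a Preconditioner from a Langevin Chain with Few Adaptations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hird, Maire and Negrea bound the cost of learning a preconditioner from a pilot run of the Unadjusted Langevin Algorithm (ULA) and then collecting $N$ approximately independent samples. For a target with condition number $\kappa$ that can be made well conditioned, their bound scales as $N+\kappa^3$ steps. We show that the optimal cost is $N+N^{2/3}\kappa^{1/3}$, and that with $k$ adaptations it is $N+(N^{2^k}\kappa)^{1/(2^{k+1}-1)}$. Reaching a bounded condition number takes $\kappa^{1/(2^k-1)}$ steps. These statements hold at fixed accuracy and confidence, in dimension $d\ge C\log^2\kappa$, up to factors polynomial in $d$ and $k$. The lower bounds cover every estimator, including those that use all potential values and gradients along the chain. They assume stable step sizes, initial states in the bulk of the target, and no probing of exponentially small scales. An explicit estimator attains them.

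## 1 Introduction

We study the limits of Markov chain Monte Carlo (MCMC) methods that learn their own preconditioner. The target $\pi$ on $\mathbb R^d$ has density proportional to $\exp(-U)$. For a positive definite matrix $M$, let $\kappa_M$ be the condition number after preconditioning: the supremum over $x$ of the eigenvalues of $M^{-1/2}\nabla^2U(x)M^{-1/2}$ divided by their infimum. We consider targets for which a good preconditioner exists.

**Definition 1.** $\mathcal U(d,\kappa,K)$ is the set of $U\in C^2(\mathbb R^d)$ with $U(0)=0$ and $\nabla U(0)=0$ such that, for some positive definite $A$ and all $x$,
$$\mathbf I\preceq\nabla^2U(x)\preceq\kappa\mathbf I\qquad\text{and}\qquad K^{-1}A\preceq\nabla^2U(x)\preceq A .$$

Algorithms know $d$, $\kappa$ and $K$, but not $A$.

Hird, Maire and Negrea [9] call an output $\{X_t\}_{t=1}^N$ *$\sqrt N\varepsilon$-approximately IID* (AIID) if its law is within $\sqrt N\varepsilon$ of $\pi^{\otimes N}$ in the Wasserstein distance $W_2$. Their algorithm runs a pilot chain, estimates the covariance $\Sigma_\pi$ or the Fisher matrix $\mathcal F=\mathbb E_\pi\nabla^2U$, and then thins a preconditioned chain. For ULA, their Theorem 7 gives a pilot length that scales as $d^3\kappa^3$ for $\Sigma_\pi$ and as $d^3\kappa^4$ for $\mathcal F$. They propose repeated adaptation as future work. Their template allows any estimator, which leads to our question:

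> *What is the least total cost that any estimator can achieve if the preconditioner is updated $k$ times?*

Theorems 3 and 4 answer this for ULA. Under the conditions of Definition 2, and up to the factors described in the abstract, the optimal numbers of steps are as follows.

| Adaptations | To reach $\kappa_M=O(1)$ | To output $N$ AIID samples |
|---|---|---|
| $1$ | $\kappa$ | $N+N^{2/3}\kappa^{1/3}$ |
| $2$ | $\kappa^{1/3}$ | $N+N^{4/7}\kappa^{1/7}$ |
| $k$ | $\kappa^{1/(2^k-1)}$ | $N+(N^{2^k}\kappa)^{1/(2^{k+1}-1)}$ |

The lower bound is the main contribution. Gaussian examples cannot give it, because $d$ gradients determine a centred Gaussian. Counting rounds of queries cannot give it either, because each state of a chain depends on the previous gradient. We construct nearly Gaussian targets on which the motion of the chain in stiff directions hides the curvature of the remaining directions.

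### 1.1 Related Work

The closest upper bound is due to Hofgard and Lindsey [10]. On the same class with $K=O(1)$, their Gaussian cooling method learns a preconditioner with $\tilde O(d^{4/3}\log\kappa)$ queries in $O(\log\kappa)$ stages. Their dependence on $d$ is better than ours. We show that about $\log_2\log\kappa$ stages suffice for polylogarithmic dependence on $\kappa$, and we determine the price of using fewer. Upper bounds for covariance estimation from a fixed chain appear in [11, 13].

Among lower bounds, those of Chewi et al. [2] that are polynomial in $\kappa$ use Gaussian targets and never exceed $d$. Lao [12] gives a two-point obstruction for warm-up procedures whose queries stay in one region. Neither quantifies the value of an adaptation.

We borrow several ideas. Square roots of gradient outer products are used in AdaGrad [5]. Seyboldt, Carlson and Carpenter [16] precondition with a geometric mean of the sample covariance and the inverse score covariance. Our estimator uses such a square root as an error bar, and its analysis uses the elliptical potential argument of [1]. Exponents involving $2^{-k}$ are familiar from batched bandits [8, 15]. Our interpolation argument is a sequential version of Whitney's extension construction [17].

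### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of logarithms. The $\xi_t$ are independent standard Gaussian vectors. Put
$$\rho_k(n)=\frac{(\kappa n)^{2^{-k}}}{n},\qquad T_k(N)=\big(N^{2^k}\kappa\big)^{1/(2^{k+1}-1)} .$$
Then $n=T_k(N)$ solves $n=N\rho_k(n)$.

## 2 Sampling Algorithms

A *window of size $n$* is specified by a positive definite matrix $S$, a matrix $P\succeq0$, and a list of initial states and chain lengths. It runs independent chains
$$X_{t+1}=X_t-S\big(\nabla U(X_t)+PX_t\big)+\sqrt2\,S^{1/2}\xi_{t+1}$$
with at most $n$ states in total. Its *record* consists of all these states and the values of $U$ and $\nabla U$ at them. Taking $S=hM^{-1}$ and $P=0$ gives ULA with step size $h$ and preconditioner $M$. The matrix $P$ allows the tempering used in [10].

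**Algorithm 1: Scheme with $k$ adaptations.**

1. Run $k$ windows of size $n$. Each specification is an arbitrary measurable function of the earlier records and a random seed.
2. Using all the records and the seed, do one of the following.
   - *Learning scheme:* output a positive definite matrix $M$.
   - *Sampling scheme:* specify one more window of size $n$ and $N$ distinct positions in it. Run it and output the states at those positions.

The AIID condition for a sampling scheme is assessed conditionally on step 1. The ULA version of [9, Algorithm 2] has $k=1$.

**Definition 2.** A window is *$B$-admissible* for $U$ if the following hold.

- **(A1)** $\nabla^2U(x)+P\preceq S^{-1}$ for all $x$.
- **(A2)** Every initial state satisfies $U(x)+\frac12x^\top Px\le B^2$.
- **(A3)** $\|S\|\ge e^{-B}$. The distance from an initial state to the origin, to another initial state, or to a state of an earlier window is either zero or at least $e^{-B}$.

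Condition (A1) says that the step size is at most the inverse of the preconditioned smoothness constant. Condition (A2) holds for chains started at the mode. Condition (A3) excludes finite differences at arbitrarily small scales, which would reveal $\nabla^2U(0)$.

Our upper bound uses the following update. Given a failure probability $\delta$, set
$$\alpha=\delta/k,\qquad R_1=4K\kappa,\qquad \mathsf L=\log(5nR_1),\qquad n_0=10^6K^2d^3\mathsf L^3\alpha^{-3}.$$

**Algorithm 2: One update of the preconditioner $M$.**

1. Run one chain for $n$ steps with $X_0=0$, $S=M^{-1}$ and $P=0$. Put $g_t=M^{-1/2}\nabla U(X_t)$.
2. With $V_0=R_1^{-1}\mathbf I$ and $V_t=V_{t-1}+g_tg_t^\top$, compute
$$\widehat H=\frac1{\sqrt2\,n}\sum_{t=1}^n\mathbf 1\{g_t^\top V_{t-1}^{-1}g_t\le1\}\,g_t\xi_t^\top .$$
3. Let $\widetilde H$ be the symmetric matrix minimising $\|V_n^{-1/2}(\widetilde H-\widehat H)\|_F$.
4. With $r=24d\mathsf L^{3/2}/(\alpha n)$, return $M'=2K\,M^{1/2}(\widetilde H+rV_n^{1/2})M^{1/2}$ if this matrix is positive definite. Otherwise return $M$.

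The $\xi_t$ can be recovered from the record. In an eigenbasis of $V_n$ with eigenvalues $v_a$, step 3 has the solution $\widetilde H_{ab}=(v_b\widehat H_{ab}+v_a\widehat H_{ba})/(v_a+v_b)$. An update therefore costs $n$ gradients and $O(nd^2+d^3)$ further FLOPS.

## 3 Main Results

**Theorem 3 (Lower bound).** *There is a universal $C$ such that the following holds whenever $\kappa\ge C$, $B\ge d\ge C\log^2\kappa$ and $k,n,N\ge1$. For every scheme with $k$ adaptations and windows of size $n$, there is $U\in\mathcal U(d,\kappa,2)$ with $\kappa_{\Sigma_\pi^{-1}}\le2$ and $\kappa_{\mathcal F}\le2$ such that:*

1. *For a learning scheme, the probability that all windows are $B$-admissible and $\kappa_M<B^{-C}\rho_k(n)$ is at most $1/4$.*
2. *For a sampling scheme with $n<B^{-C}(N+T_k(N))$, the probability that all windows are $B$-admissible and the output is $\sqrt N\varepsilon$-AIID with $\varepsilon\le1$ is at most $1/4$.*

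The proof is in Appendix A and Sections B.1–B.4.

**Theorem 4 (Upper bound).** *Let $U\in\mathcal U(d,\kappa,K)$, $k\ge1$ and $\delta,\varepsilon\in(0,1]$. Apply Algorithm 2 $k$ times, starting from $M=K\kappa\mathbf I$, with $n\ge n_0$. With probability at least $1-\delta$:*

1. *The final preconditioner satisfies $\kappa_M\le4K^2\max\{1,\rho_k(n/n_0)\}$.*
2. *If $n$ is the least integer with $n\ge n_0\min\{T_k(N),\kappa\}$, then thinned ULA with this preconditioner gives a $\sqrt N\varepsilon$-AIID output. The total number of steps, including learning, is*
$$\tilde O\Big(K^2k^4d^3\delta^{-3}\,T_k(N)+K^2d\,\varepsilon^{-2}\big(N+T_k(N)\big)\Big).$$

*On the same event, all windows are $B$-admissible for $B\ge\log(32K^2\kappa^2d/\varepsilon^2)$.*

For a proof see Section B.6. With $B=d$, $K=2$, $\varepsilon=1$ and $\delta$ fixed, the two theorems match up to factors polynomial in $d$ and $k$.

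## 4 Application to Existing Algorithms

The accuracy goal in [9] is $\|\Sigma_\pi^{-1/2}\widehat\Sigma\Sigma_\pi^{-1/2}-\mathbf I\|\le\frac12$, or its analogue for $\mathcal F$. On the targets of Theorem 3, either goal gives a preconditioner with $\kappa_M\le6$. Solving $B^{-C}\rho_k(n)\le6$ for $n$ yields the following.

**Corollary 5.** *Let $\kappa,d,B$ be as in Theorem 3. Suppose that on every $U\in\mathcal U(d,\kappa,2)$, with probability at least $1/2$, a learning scheme with $k$ adaptations is $B$-admissible and meets one fixed goal of these two. Then $n\ge B^{-C}\kappa^{1/(2^k-1)}$.*

Thus no estimator can reduce the exponents $3$ and $4$ in the ULA learning costs of [9] below $1$, whatever power of $d$ is allowed. The total cost $N+N^{2/3}\kappa^{1/3}$ can still be smaller than $\kappa$, because the optimal scheme stops learning early when $N\ll\kappa$.

When $d$ and $B$ are polylogarithmic in $\kappa$, Theorems 3 and 4 also show that $(1+o(1))\log_2\log\kappa$ adaptations are necessary and sufficient to reach $\kappa_M=O(1)$ at polylogarithmic cost.

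This necessity extends beyond ULA. A *local window* is specified by $S$ and one initial state $X_0$, with $P=0$. For $1\le t<n$ it queries $U$ and $\nabla U$ at
$$X_t=Y_t+\sqrt2\,S^{1/2}\xi_t .$$
Here $Y_t$ is any function of the seed and the past such that $\|Y_t-X_u\|_{S^{-1}}\le B^2$ for some $u<t$. This covers the proposals of random walk Metropolis, and those of the Metropolis adjusted Langevin algorithm with its drift truncated at that radius.

**Theorem 6.** *Part 1 of Theorem 3 holds for schemes with local windows, with $\rho_k(n^3)$ in place of $\rho_k(n)$.*

For a proof see Section B.5.

## 5 Technical Overview

### 5.1 Proof Sketch of Theorem 3

Suppose some unknown directions have curvature $\lambda$. Stability limits a step to length about $\lambda^{-1/2}$, so in $n$ steps the chain travels about $\sqrt{n/\lambda}$. Adding curvature $\lambda'$ in a softer direction changes the observed gradients by about $\lambda'\sqrt{n/\lambda}$.

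A Hessian comparable to $\operatorname{diag}(\lambda,1)$ can have off-diagonal entries of order $\sqrt\lambda$. One step in a stiff direction can therefore change a soft component of the gradient by order one. We make these changes random. Noise from a single stiff scale would average out, so we include stiff directions at every dyadic scale between $\lambda'$ and $\lambda$. The resulting noise is present at every time scale, and it hides the extra curvature when $\lambda'\ll\sqrt{\lambda/n}$. Iterating $\lambda\mapsto\sqrt{\lambda/n}$ gives $\rho_k(n)$.

Lemma 8 shows that a perturbation can be absorbed exactly, at every queried point, by shifting the random coefficients. Lemmas 9–11 show that these shifts are small along ULA trajectories, for every admissible dense matrix $S$.

### 5.2 Proof Sketch of Theorem 4

Work in coordinates where $M=\mathbf I$, so that $R^{-1}\mathbf I\preceq A\preceq\mathbf I$. By Gaussian integration by parts, $\widehat H$ estimates an average Hessian. Up to powers of $d$ and logarithms, the error $D$ of $\widetilde H$ satisfies $D^2\preceq V_n/n^2\preceq A/n$. Taking square roots gives an observable error bar of size at most $\sqrt{R/n}\,A$. One window therefore replaces $R$ by about $\sqrt{R/n}$.

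## 6 Discussion

For admissible ULA schemes we have determined the dependence on $\kappa$ and $N$ for every number of adaptations. Several questions remain open.

- We do not determine the optimal power of $d$. The lower bounds are informative only when $\kappa$ exceeds a power of $d$ that depends on $k$.
- The exponent in Theorem 6 may not be sharp.
- Our lower bounds do not cover the underdamped, Hamiltonian or proximal kernels of [9], or chains started far from the bulk.
- The hard potentials are smooth but have very large third derivatives. With a Hessian oracle the problem disappears, since $M=\nabla^2U(0)$ has $\kappa_M\le K^2$.

## A Construction of the Hard Targets

Let $\kappa,d,B$ be as in Theorem 3, and let $C_0$ be a large universal constant chosen in Section B.4. We write $a\lesssim b$ if $a\le B^Cb$ for a universal $C$ that does not depend on $C_0$.

### A.1 Levels and blocks

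Let $\lambda_1$ be the largest integer power of $4$ not exceeding $\kappa/B^3$. Let $\lambda_{j+1}$ be the largest one not exceeding $B^{-C_0}\sqrt{\lambda_j/n}$. Write $\lambda_j=4^{i_j}$. Since $n\lambda_{j+1}\ge B^{-C_0-1}\sqrt{n\lambda_j}$,
$$\lambda_{k+1}\ge B^{-2C_0-4}\rho_k(n).\tag{1}$$
We assume $\lambda_{k+1}\ge1$, and treat the other case in Section B.4. The $\lambda_j$ then decrease strictly, $n\le\kappa$, and $k\le i_1\le\log\kappa-1$.

Put $q=\lceil20\log\kappa\rceil$. For $i_{k+1}\le i\le i_1$, take independent *blocks* $G_i\in\mathbb R^{8q\times d}$, each a standard Gaussian matrix conditioned on $\|G_i\|\le B$. Together they have at most $d/2$ rows. For $j\le k$, *level $j$* consists of the indices $i_{j+1}<i\le i_j$. Level $k+1$ consists of $i_{k+1}$ alone. Define
$$A_j=2\mathbf I+\sum_{i\text{ in levels }1,\dots,j}4^iG_i^\top G_i,\qquad A=A_{k+1}.$$

Say that $G$ *expands* a subspace if $\|Gv\|\ge\|v\|$ on it. The least singular value of an $a\times b$ standard Gaussian matrix is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$ [4, Theorem II.13]. Our conditioning at most doubles probabilities. Taking $t=\sqrt q$, we obtain for any fixed subspace of dimension at most $2q$
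$$\mathbb P(G_i\text{ does not expand it})\le2\kappa^{-10}.\tag{2}$$

### A.2 Cells

**Lemma 7.** *For $d\ge9$ there is a countable smooth partition of unity $\{\psi\}$ on $\mathbb R^d$ with the following properties. Each support has diameter at most $1$. First and second derivatives are bounded by $d^C$. Every set of diameter at most $d^{-2}$ meets at most $d+1$ supports.*

*Proof.* Put $s=1/(4(d+1))$. Consider the $d+1$ unit cubical grids shifted by $0,4s,\dots,4ds$ in every coordinate. On each cube place a product bump with values in $[0,1]$ that vanishes within $s$ of the boundary and equals one at distance at least $2s$ from it.

Each coordinate of a point is closer than $2s$ to the hyperplanes of at most one grid. Hence some bump equals one at the point. Supports from the same grid are at least $2s$ apart. Divide the bumps by their sum and shrink space by the factor $\sqrt d$. Finally, $2s/\sqrt d>d^{-2}$. ∎

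Fix a level $j\le k$. We define one partition of unity for each *scale* $\ell=i_{j+1},\dots,i_j+\lceil3B\rceil$. At the first scale it consists of the constant function $1$. At every other scale, put
$$i=\min\{\ell,i_j\},\qquad a_\ell=2^{i-\ell},\qquad D_i=\mathbf I+4^iG_i^\top G_i,$$
and use the functions $\chi_c(x)=\psi(D_i^{1/2}x/a_\ell)$. We identify the index $c$ with the closed support of $\chi_c$, call it a *cell*, and fix a point $p_c$ in it. Two points in such a cell satisfy
$$\|x-y\|\le a_\ell,\qquad\|G_i(x-y)\|\le2^{-\ell}.\tag{3}$$
A *link at scale $\ell$* is a pair $e=(c,c')$ of cells at scales $\ell-1$ and $\ell$.

### A.3 The potential

Give each link a coefficient $\beta_e=(\beta_e^0,\beta_e')\in[-1,1]^{1+d}$. All coordinates are independent, with density $\frac{15}{16}(1-u^2)^2$. Set
$$F_j^\beta(x)=\eta\sum_\ell\ \sum_{e=(c,c')\text{ at scale }\ell}\chi_c(x)\chi_{c'}(x)\big[a_\ell^2\beta_e^0+a_\ell\langle\beta_e',x-p_{c'}\rangle\big],$$
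and let $F_j$ be $F_j^\beta$ minus its first-order Taylor polynomial at the origin.

Put $E_j=\mathbf I+A_j-A_{j-1}$. Then $D_i\preceq E_j\preceq A_j$ for $i$ in level $j$, and $\|E_j\|\lesssim\lambda_j$. For $m\le2$, the $m$th derivative of $\chi_c\chi_{c'}$ along $v$ is $\lesssim(\|v\|_{E_j}/a_\ell)^m$. On $c'$ the bracket is $\lesssim a_\ell^2$ and its derivative is $\lesssim a_\ell\|v\|$. The number of terms supported at any one point is $\lesssim1$. We can therefore fix $\eta=B^{-C}$ so that, for all coefficients and all points,
$$|\partial_vF_j|\le B^{-3}\|v\|_{E_j},\qquad|\partial_v^2F_j|\le B^{-3}\|v\|_{E_j}^2.\tag{4}$$

For $0\le j\le k+1$ define
$$U_j(x)=\tfrac12x^\top A_jx+\sum_{l\le\min\{j,k\}}F_l(x),\qquad U=U_{k+1}.$$
By (4), $\nabla^2U$ lies between $(1-B^{-2})A$ and $(1+B^{-2})A$. Also $2\mathbf I\preceq A\preceq(4\kappa/B)\mathbf I$, so $U\in\mathcal U(d,\kappa,2)$.

The Cramér–Rao and Brascamp–Lieb [3] inequalities state that $\mathcal F^{-1}\preceq\Sigma_\pi\preceq\mathbb E_\pi(\nabla^2U)^{-1}$. Hence $\mathcal F$ and $\Sigma_\pi^{-1}$ lie between the same two multiples of $A$. Since $A=2\mathbf I$ on a subspace of dimension at least $d/2$,
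$$\kappa_{\mathcal F}\le2,\qquad\kappa_{\Sigma_\pi^{-1}}\le2,\qquad\operatorname{tr}\Sigma_\pi\ge d/5\ge9.\tag{5}$$
Finally, for $l>j$ the function $U_l-U_j$ vanishes to first order at the origin, and
$$\|\nabla^2(U_l-U_j)\|\lesssim\lambda_{j+1}.\tag{6}$$

## B Proofs

### B.1 Hiding a perturbation

Fix a level $j\le k$ and a list of query points beginning with the origin. A link of this level is *visited* if some query lies in both of its cells. Let $x(c)$ be the first query in the cell $c$. Call the list *$\Phi$-good* if distinct points in it are more than $2^{-3B}$ apart and
$$\sum_\ell\ \sum_{(c,c')\text{ visited at scale }\ell}\frac{\|x(c)-x(c')\|^2}{a_\ell^2}\le\Phi.\tag{7}$$
Every prefix of a good list is good.

**Lemma 8.** *Fix the blocks and all coefficients outside level $j$. Let $f$ be a fixed smooth function with $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f\|\le\Lambda$, and let $\Phi\le1$. Consider a randomised procedure that makes a bounded number of adaptive value and gradient queries, the first at the origin. The total variation distance between its transcripts on $U_j$ and on $U_j+f$ is at most*
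$$\mathbb P_{U_j}(\text{the list is not }\Phi\text{-good})+7\Lambda\sqrt\Phi/\eta .$$

*Proof.* We may assume that the last term is below one. Let $f_c$ be the first-order Taylor polynomial of $f$ at $x(c)$. When a link $e=(c,c')$ at scale $\ell$ is first visited, define $\theta_e$ by
$$\eta\big[a_\ell^2\theta_e^0+a_\ell\langle\theta_e',x-p_{c'}\rangle\big]=f_{c'}(x)-f_c(x),$$
provided that the list up to and including the current query is good. Otherwise put $\theta_e=0$. In either case $\theta_e$ is determined before $\beta_e$ is used.

*The shifts reproduce $f$.* Suppose that the list is good up to a query $x$. Near $x$, only links visited by $x$ contribute. The sum over scales telescopes:
$$F_j^{\beta+\theta}-F_j^\beta=\sum_\ell\sum_{c,c'}\chi_c\chi_{c'}(f_{c'}-f_c)=\sum_{c\text{ at the last scale}}\chi_cf_c .$$
The first scale contributes zero because its only cell has $x(c)=0$. By (3), each last-scale cell containing $x$ has $x(c)=x$. The right side is thus the Taylor polynomial of $f$ at $x$. At the origin this polynomial is zero, so the affine correction in $F_j$ is unchanged. Hence, while the list is good, $U_j$ with coefficients $\beta+\theta$ gives the same answers as $U_j+f$ with coefficients $\beta$.

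*The shifts are small.* Let $s=\|x(c)-x(c')\|$, which is at most $a_\ell$ by (7). The affine function $f_{c'}-f_c$ has slope at most $\Lambda s$. Its absolute value at $p_{c'}$ is at most $\Lambda s^2/2+\Lambda sa_\ell$. So $\|\theta_e\|\le2\Lambda s/(\eta a_\ell)$, and on every run
$$\sum_e\|\theta_e\|^2\le4\Lambda^2\Phi/\eta^2 .$$

*Small shifts cannot be detected.* Run the procedure on $U_j$, drawing each coefficient when it is first needed. Let $\mathbb P_0$ be the joint law of the procedure's randomness and these coefficients. Let $\mathbb P_1$ be the law when each coefficient is shifted by $\theta_e$.

Let $p$ be the density of $\beta_e$. A direct calculation gives $\|\partial_\theta\sqrt p\|_{L^2}^2=\frac52\|\theta\|^2$, so
$$h_e:=\int\sqrt{p(u)p(u-\theta_e)}\,du\ge1-\tfrac54\|\theta_e\|^2 .$$
Under $\mathbb P_0$, the running product of $h_e^{-1}\sqrt{p(\beta_e-\theta_e)/p(\beta_e)}$ is a martingale with mean one. On every run, $\prod_eh_e\ge1-5\Lambda^2\Phi/\eta^2$. The Hellinger affinity of $\mathbb P_0$ and $\mathbb P_1$ is therefore at least $1-5\Lambda^2\Phi/\eta^2$, which gives
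$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{10\Phi}\,\Lambda/\eta .$$

The transcript on $U_j+f$ can be coupled with the transcript under $\mathbb P_1$ so that they agree unless the list is bad. That event has probability at most $\mathbb P_0(\text{bad})+\mathrm{TV}(\mathbb P_0,\mathbb P_1)$. The triangle inequality completes the proof. ∎

### B.2 The geometry of a trajectory

Call a window *regular* if it satisfies (A3), $A+P\preceq S^{-1}$, and $\|x\|_{A+P}\le2B$ for every initial state. Admissible windows are regular, because $\nabla U(x)-Ax$ is bounded and $U(x)\ge\frac14\|x\|_A^2$. Regularity involves $U$ only through the blocks.

**Lemma 9.** *Run a regular window on $U_j$, where $j\le k+1$. Put $H=A_j+P$ and $\Gamma_\tau=((\tau S)^{-1}+H)^{-1}$. In each chain, for $\tau\ge1$,*
$$X_{t+\tau}-X_t=\mu+Z+\nu .$$
*Here $\mu$ is a function of $X_t$ with $\|\mu\|_{\Gamma_\tau^{-1}}\le2\|X_t\|_H$. The vector $Z$ is a fixed linear function of $\xi_{t+1},\dots,\xi_{t+\tau}$, with covariance between $\Gamma_\tau$ and $4\Gamma_\tau$. The remainder satisfies $\|\nu\|_{\Gamma_\tau^{-1}}\le1$.*

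*Proof.* Choose coordinates in which $H=\mathbf I$ and $S$ is diagonal. By (4), a coordinate with diagonal entry $\sigma\in(0,1]$ evolves as
$$z_{t+1}=(1-\sigma)z_t-\sigma w_t+\sqrt{2\sigma}\,\xi_{t+1},\qquad|w_t|\le B^{-2}.$$
The corresponding entry of $\Gamma_\tau$ is $\gamma=\tau\sigma/(1+\tau\sigma)$, and $b=1-(1-\sigma)^\tau$ lies in $[\gamma,2\gamma]$. Unrolling the recursion gives $\mu=-bz_t$, $|\nu|\le bB^{-2}$, and $\operatorname{Var}Z=2b(2-b)/(2-\sigma)\in[b,2b]$. The claims follow from $b/\sqrt\gamma\le2$ and $2\sqrt d\le B^2$. ∎

The next lemma shows that closeness as seen by one block implies closeness in space, although the block itself influences the chain.

**Lemma 10.** *Fix $Q\succ0$, $\lambda>0$, $y,\mu\in\mathbb R^d$ and a matrix $G$ with $\|G\|\le B$. Let $\mathcal V$ be spanned by eigenvectors for the $q$ smallest eigenvalues of $Q$, and suppose that $G$ expands $\mathcal V+\mathbb Ry$. Put $\Gamma=(Q+\lambda G^\top G)^{-1}$. Let $\zeta=\mu+Z+\nu$, where $Z$ is Gaussian with covariance at least $\Gamma$ and $\nu$ is any random vector with $\|\nu\|_{\Gamma^{-1}}\le1$. With probability at least $1-e^{-q}$, the vector $\Delta=y+\zeta$ satisfies*
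$$\|G\Delta\|\le\lambda^{-1/2}\quad\Longrightarrow\quad\|\Delta\|\le\big(1+(B+1)\|\zeta\|_Q\big)\|G\Delta\| .$$

*Proof.* Let $\omega$ be the $q$th smallest eigenvalue of $Q$, and let $w$ be the projection of $\zeta$ onto $\mathcal V^\perp$. Then $\|w\|\le\omega^{-1/2}\|\zeta\|_Q$. Since $\Delta-w\in\mathcal V+\mathbb Ry$,
$$\|\Delta\|\le\|G(\Delta-w)\|+\|w\|\le\|G\Delta\|+(B+1)\omega^{-1/2}\|\zeta\|_Q .$$
It remains to show that $\|G\Delta\|\ge\omega^{-1/2}$ under the premise.

For $v\in\mathcal V$ we have $\|v\|_{\Gamma^{-1}}^2\le(\omega+\lambda)\|Gv\|^2$. So $G\Gamma^{1/2}$ has $q$ singular values of size at least $(\omega+\lambda)^{-1/2}$. Let $\Pi$ project onto the corresponding right singular vectors.

The $q$-dimensional Gaussian $\Pi\Gamma^{-1/2}(y+\mu+Z)$ has covariance at least the identity. Bounding its density shows that its norm is at most $3$ with probability at most $(9e/q)^{q/2}\le e^{-q}$. Outside this event $\|\Pi\Gamma^{-1/2}\Delta\|\ge2$, and so $\|G\Delta\|^2\ge4/(\omega+\lambda)$. The premise then forces $\omega\ge3\lambda$, which gives $\|G\Delta\|^2\ge3/\omega$. ∎

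### B.3 ULA produces good lists

From now on, halt the scheme just before its first irregular window, and prepend a query at the origin. An *offset* of a window is either zero or a difference $x-x'$, where $x$ is an initial state and $x'$ is the origin, another initial state, or a state of an earlier window.

For $j\le k$, let $\mathcal G_j$ be the following event. For each executed window among the first $j$, each offset $y$, each $1\le\tau\le n$ and each $i$ in level $j$, the block $G_i$ expands the span of $y$, a top eigenvector of $S$, and eigenvectors for the $q$ smallest eigenvalues of
$$Q=(\tau S)^{-1}+P+A_j-4^iG_i^\top G_i.\tag{8}$$
This event consists of at most $\kappa^4$ conditions.

**Lemma 11.** *There is $\Phi_j=B^Cn/\lambda_j$, with $C$ independent of $C_0$, such that the following holds. If the first $j$ windows are run on $U_j$, then the probability that $\mathcal G_j$ holds and the list is not $\Phi_j$-good at level $j$ is at most $1/\kappa$.*

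*Proof.* We discard at most $\kappa^4$ events, each of probability at most $\max\{e^{-q},e^{-B}\}\le\kappa^{-20}$.

*Separation.* A non-initial state has conditional variance at least $2e^{-B}$ in some direction. It therefore falls within $2^{-3B}$ of a given point with probability at most $e^{-B}$. Together with (A3) and the conditional independence of the chains in a window, this gives the required separation.

*Speed.* Discard the events $\|Z\|_{\Gamma_\tau^{-1}}>B$ in Lemma 9. That lemma first gives $\|X_t\|_H\le8B$, and then
$$\|X_{t+\tau}-X_t\|_{\Gamma_\tau^{-1}}\le18B.\tag{9}$$
Regularity and the expansion property of $G_{i_j}$ give $\|S\|\le1/\lambda_j$ and $\|X_0\|\le2B\lambda_j^{-1/2}$. Hence $\|X_{t+\tau}-X_t\|\lesssim\sqrt{\tau/\lambda_j}$.

For any integer $\tau\ge1$, put the origin and the first $\tau$ states of every chain into one group. Cut the rest of each chain into runs of at most $\tau$ states. This splits the queries into
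$$\text{at most }1+kn/\tau\text{ groups of diameter}\lesssim\sqrt{\tau/\lambda_j}.\tag{10}$$
For $\tau=n$ there is only one group. So the whole list has diameter $\lesssim\sqrt{n/\lambda_j}\le2^{-i_{j+1}}$.

*Closeness.* We claim that every difference $\Delta$ of two queries satisfies, for every $i$ in level $j$,
$$\|G_i\Delta\|\le2^{-i}\quad\Longrightarrow\quad\|\Delta\|\lesssim\|G_i\Delta\|.\tag{11}$$
Condition on the potential and the earlier windows. Apply Lemma 10 with $\lambda=4^i$ and $Q$ as in (8), so that $\Gamma=\Gamma_\tau$. There are three cases.

- For $X_{t+\tau}$ and $X_t$ in one chain, take $y=0$ and condition on $X_t$.
- For $X_\tau$ and a point $x'$ that is the origin or belongs to an earlier window, take $y=X_0-x'$.
- For $X_\tau$ and $X'_{\tau'}$ in two chains of one window, with $\tau'\le\tau$, take $y=X_0-X_0'$ and condition on the second chain.

If $\tau=0$ then $\Delta=y$, and (11) follows from expansion. Otherwise Lemma 9 supplies the decomposition of $\zeta$. Since $\Gamma_\tau$ increases with $\tau$, (9) gives $\|\zeta\|_Q\le36B$. This proves (11).

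*The sum (7).* By (3), (11) and the diameter bound, every visited link at scale $\ell$ satisfies
$$\|x(c)-x(c')\|^2\lesssim\min\{4^{-\ell},\,n/\lambda_j\}.$$

If $\ell>i_j$, then $a_\ell^2=\lambda_j4^{-\ell}$ and $\lesssim n$ links are visited. The scale contributes $\lesssim n/\lambda_j$.

If $\ell\le i_j$, then $a_\ell=1$ and the linear maps defining both cells have norm $\lesssim2^\ell$. Use (10) with $\tau=\lfloor B^{-C}\lambda_j4^{-\ell}\rfloor$, or singleton groups if this number is zero. For large enough $C$, Lemma 7 shows that each group visits at most $(d+1)^2$ links. So $\lesssim1+n4^\ell/\lambda_j$ links are visited, and the scale again contributes $\lesssim n/\lambda_j$.

There are $\lesssim1$ scales, which completes the proof. ∎

### B.4 Proof of Theorem 3

Let $\mathcal H_j(U_l)$ be the joint law of the blocks, the seed and the records of the first $j$ windows of the halted scheme run on $U_l$. Put $\delta_0=2/\kappa+1/B$. We show by induction on $j\le k$ that
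$$\mathrm{TV}\big(\mathcal H_j(U_l),\mathcal H_j(U_j)\big)\le j\delta_0\qquad\text{for all }j<l\le k+1.\tag{12}$$
The case $j=0$ is trivial.

The event $\mathcal G_j$ is determined by the blocks, the seed and the first $j-1$ records. In an *unhalted* run on $U_{j-1}$, the subspaces that $G_i$ must expand are independent of $G_i$, because (8) omits that block. Halting only removes conditions. By (2), $\mathcal G_j$ fails with probability at most $1/\kappa$ on $U_{j-1}$.

By the induction hypothesis, it fails with probability at most $(j-1)\delta_0+1/\kappa$ on $U_j$. By Lemma 11, the list produced on $U_j$ is then bad with probability at most $(j-1)\delta_0+2/\kappa$.

Apply Lemma 8 with $f=U_l-U_j$, and average over the blocks and the other coefficients. By (6), its second term is $\lesssim\lambda_{j+1}\sqrt{n/\lambda_j}\le B^{-C_0}$. Choose $C_0$ so large that this term is at most $1/B$ and $\Phi_j\le1$. This proves (12).

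We have $k\delta_0\le1/8$, and an unhalted run on $U_k$ is independent of the last block $G=G_{i_{k+1}}$. Consider any family of at most $n+1$ vectors determined by the seed, the $k$ records and the other blocks. By (2) and (12), on the true potential $U$, with probability at least $3/4$,
$$\text{the scheme has halted, or }\|Gv\|\ge\|v\|\text{ for every }v\text{ in the family}.\tag{13}$$

**Part 1.** Let $\mathcal N$ be the common kernel of the blocks in levels $1,\dots,k$. Apply (13) to a unit vector $v$ minimising $v^\top Mv$ on $\mathcal N$. Unless the scheme has halted, $v^\top Av\ge\lambda_{k+1}$. A unit vector $w\in\mathcal N\cap\ker G$ has $w^\top Aw=2$ and $w^\top Mw\ge v^\top Mv$. Hence $\kappa_M\ge\lambda_{k+1}/4$, and (1) gives the bound.

**Part 2.** Apply (13) to the initial states of the final window and a top eigenvector of its matrix $S$. If all windows are admissible, then $\|S\|\le1/\lambda_{k+1}$ and $\|X_0\|^2\lesssim1/\lambda_{k+1}$ in each chain. Lemma 9 gives $\mathbb E\|X_{t+\tau}-X_t\|^2\lesssim\tau/\lambda_{k+1}$, conditionally on the potential and step 1.

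Let $\mathcal D$ subtract from each output the preceding output of the same chain, if there is one. This linear map has norm at most $2$. The output $X$ satisfies $\mathbb E\|\mathcal DX\|_F^2\lesssim n/\lambda_{k+1}$. By (5), $Y\sim\pi^{\otimes N}$ satisfies $\mathbb E\|\mathcal DY\|_F^2\ge9N$. If $X$ is AIID with $\varepsilon\le1$, an optimal coupling gives
$$(\mathbb E\|\mathcal DX\|_F^2)^{1/2}\ge3\sqrt N-2\sqrt N .$$
Thus $N\lambda_{k+1}\lesssim n$. By (1), $n\ge B^{-C}N\rho_k(n)$, which rearranges to $n\ge B^{-C}T_k(N)$. Also $n\ge N$, because the output positions are distinct.

In both parts, averaging over the random potential gives a fixed $U$ with the stated probability bound. If $\lambda_{k+1}<1$, the inequalities $\kappa_M\ge\lambda_{k+1}$ and $n\ge N\lambda_{k+1}$ are trivial, and the standard Gaussian target suffices. ∎

### B.5 Proof of Theorem 6

Define the $\lambda_j$ with $n^3$ in place of $n$, and use $Q=S^{-1}$ in the definition of $\mathcal G_j$. It suffices to prove Lemma 11 with $\Phi_j=B^Cn^3/\lambda_j$.

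The separation step is unchanged. After discarding the events $\|\xi_t\|>B$, any two states of a window are at $S^{-1}$-distance $\lesssim n$. So the list has diameter $\lesssim n\lambda_j^{-1/2}$.

For a pair of queries whose later member is a non-initial state $X_t$, condition on everything before $\xi_t$. Apply Lemma 10 with $Z=\sqrt2S^{1/2}\xi_t$, $\nu=0$ and the same offsets as before. This gives (11) with the conclusion $\|\Delta\|\lesssim n\|G_i\Delta\|$.

Use this bound for $\ell>i_j$ and the diameter bound for $\ell\le i_j$. Each visited link then contributes $\lesssim n^2/\lambda_j$ to (7), and $\lesssim n$ links are visited. The induction and Part 1 of Section B.4 now apply with $n^3$ in place of $n$. ∎

### B.6 Proof of Theorem 4

**One update.** Suppose that $A\preceq M\preceq RA$ with $R\le R_1$, where $A$ is as in Definition 1. We show that, with probability at least $1-\alpha$,
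$$A\preceq M'\preceq\Big(2K+\tfrac12\sqrt{n_0R/n}\Big)A.\tag{14}$$
Change coordinates so that $M=\mathbf I$. Then $V_0\preceq R^{-1}\mathbf I\preceq A\preceq\mathbf I$ and $X_{t+1}=X_t-g_t+\sqrt2\xi_{t+1}$.

*Size of the gradients.* We have $g_t=HX_t$ for some $0\preceq H\preceq A$, so $\|g_t\|^2\le\|g_t\|_{A^{-1}}^2\le\langle g_t,X_t\rangle$. Hence
$$\mathbb E\|X_{t+1}\|^2\le\mathbb E\|X_t\|^2-\mathbb E\|g_t\|_{A^{-1}}^2+2d .$$
Summing over $0\le t\le n$ gives
$$\mathbb E\operatorname{tr}(A^{-1}V_n)\le d+2d(n+1)\le5dn.\tag{15}$$
Let $w_t=\min\{1,g_t^\top V_{t-1}^{-1}g_t\}$. Then $w_t\le2\log(\det V_t/\det V_{t-1})$. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb E\sum_tw_t\le2d\,\mathbb E\log(R_1\operatorname{tr}V_n/d)\le2d\mathsf L.\tag{16}$$

*The matrix being estimated.* Write $\mathbb E_{t-1}$ for expectation given the past. Let $\mathcal E_t=\{g:g^\top V_{t-1}^{-1}g\le1\}$, and let $p_t$ be the conditional probability that $g_t\notin\mathcal E_t$. By (16), $\mathbb E\sum_tp_t\le2d\mathsf L$.

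With $U^*$ the convex conjugate of $U$, define
$$\widetilde U_t(x)=\sup_{g\in\mathcal E_t}\{\langle g,x\rangle-U^*(g)\}.$$
Since $U^*$ is $1$-strongly convex in $\|\cdot\|_{A^{-1}}$, this function has a Lipschitz gradient, and $0\preceq\nabla^2\widetilde U_t\preceq A$ almost everywhere. Its gradient lies in $\mathcal E_t$ and equals $\nabla U$ wherever $\nabla U\in\mathcal E_t$. Lipschitz maps have equal derivatives almost everywhere on the set where they agree [7]. Therefore $H_t=\mathbb E_{t-1}\nabla^2\widetilde U_t(X_t)$ satisfies
$$(1-p_t)A/K\preceq H_t\preceq A .$$
Put $\bar H=n^{-1}\sum_tH_t$ and $\tilde g_t=\nabla\widetilde U_t(X_t)$. Gaussian integration by parts gives $\mathbb E_{t-1}\tilde g_t\xi_t^\top=\sqrt2H_t$. Consequently
$$\mathbf 1\{g_t\in\mathcal E_t\}g_t\xi_t^\top-\sqrt2H_t=\Xi_t-\mathbb E_{t-1}\big[\mathbf 1\{g_t\notin\mathcal E_t\}\tilde g_t\xi_t^\top\big],\tag{17}$$
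where $\Xi_t$ is the first term on the left minus its conditional mean.

*The estimation error.* The matrices $V_{t-1}$ are predictable and increasing, and the $\Xi_t$ are martingale differences. Induction on the number of summands gives
$$\mathbb E\Big\|V_n^{-1/2}\sum_t\Xi_t\Big\|_F^2\le\sum_t\mathbb E\|V_{t-1}^{-1/2}\Xi_t\|_F^2\le\mathbb E\sum_tw_t\|\xi_t\|^2\le16d^2\mathsf L^2 .$$
The last step uses (16), $w_t\le1$ and $\mathbb E(\|\xi_t\|^2-2d-4\log n)_+\le4/n$.

Next, $\|V_{t-1}^{-1/2}\tilde g_t\|\le1$. After multiplication by $V_{t-1}^{-1/2}$, the last term of (17) therefore has Frobenius norm at most
$$\sup_{\|Z\|_F=1}\mathbb E_{t-1}\big[\mathbf 1\{g_t\notin\mathcal E_t\}\|Z\xi_t\|\big]\le p_t(1+\sqrt{2\log n})+1/n .$$
Here we used Gaussian concentration for the $1$-Lipschitz function $\|Z\xi\|$, whose mean is at most one. Combining the two bounds,
$$\mathbb E\|V_n^{-1/2}(\widehat H-\bar H)\|_F\le8d\mathsf L^{3/2}/n .$$

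*Conclusion of the update.* Apply Markov's inequality three times. With probability at least $1-\alpha$,
$$V_n\preceq\frac{15dn}{\alpha}A,\qquad\sum_tp_t\le\frac{6d\mathsf L}{\alpha}\le\frac n2,\qquad\|V_n^{-1/2}(\widehat H-\bar H)\|_F\le r .$$
On this event $A/(2K)\preceq\bar H\preceq A$.

Step 3 of Algorithm 2 is an orthogonal projection onto a subspace containing $\bar H$. So the symmetric matrix $D=\widetilde H-\bar H$ satisfies $\|V_n^{-1/2}D\|\le r$, that is, $D^2\preceq r^2V_n$. Operator monotonicity of the square root, together with $A^{1/2}\preceq\sqrt R\,A$, gives
$$\pm D\preceq rV_n^{1/2}\preceq r\sqrt{15dnR/\alpha}\;A .$$
Substituting this into step 4 proves (14).

**Part 1.** The initial matrix satisfies $A\preceq K\kappa\mathbf I\preceq R_1A$. By (14), we may take $R_{j+1}=\max\{4K,\sqrt{n_0R_j/n}\}$, which is at most $R_1$. With probability at least $1-\delta$, the final matrix therefore satisfies $A\preceq M\preceq RA$ with
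$$R=4K\max\{1,\rho_k(n/n_0)\}.$$
Hence $\kappa_M\le KR$.

**Part 2.** Run ULA from the origin with $S=hM^{-1}$ and $h=\varepsilon^2/(8d)$. In the coordinates $M^{1/2}x$, the potential is $1$-smooth and $(KR)^{-1}$-strongly convex. Synchronous coupling thus contracts $\|\cdot\|_M$ by the factor $1-h/(KR)$ at each step. In particular, the chain has an invariant law $\pi_h$ with finite second moment.

For a convex $1$-smooth potential and $h\le1$, [6, Proposition 2] states that one ULA step $\mu\mapsto\mu'$ satisfies
$$2h\,\mathrm{KL}(\mu'\|\pi)\le W_2^2(\mu,\pi)-W_2^2(\mu',\pi)+2h^2d .$$
Taking $\mu=\pi_h$ gives $\mathrm{KL}(\pi_h\|\pi)\le hd$. In the original coordinates $U$ is $1$-strongly convex, so Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [14] gives $W_2(\pi_h,\pi)\le\varepsilon/2$. It follows that $\pi_h$ has root mean square norm at most $2\sqrt d$.

Keep one state every
$$\tau=\big\lceil(KR/h)\log(32K\kappa\sqrt d/\varepsilon)\big\rceil$$
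steps. Since $\mathbf I\preceq M\preceq4K^2\kappa^2\mathbf I$, these steps contract Euclidean distances by a factor of at most $\varrho=\varepsilon/(16\sqrt d)$.

Couple each segment synchronously with a chain started from a fresh draw of $\pi_h$. The endpoints of these auxiliary chains are IID from $\pi_h$. Their root mean square distances from the outputs satisfy $e_i\le\varrho(e_{i-1}+4\sqrt d)$ with $e_0=0$, so $e_i\le\varepsilon/2$. By the triangle inequality, the output is $\sqrt N\varepsilon$-AIID.

The stated choice of $n$ gives $N\rho_k(n/n_0)\le\max\{N,T_k(N)\}$, because $\rho_k$ is decreasing and $\rho_k(\kappa)\le1$. The total $kn+N\tau$ is therefore as claimed. Finally, every window starts at the origin, satisfies (A1), and has $\|S\|\ge h/(4K^2\kappa^2)$, which proves admissibility. ∎
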